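# A $d^{2/3}$ Law for Sensing Parallel Gaussian Sources through Polynomials of Disjoint Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Simeone and Erkip optimized the sensing and communication of parallel Gaussian sources when each measurement has a fixed energy cost and returns one source sample. This paper determines how far their results can be improved when a measurement returns a polynomial of degree $d$ of a window of samples. The windows are disjoint and fixed in advance, and the cost of a measurement does not depend on its resolution or on the polynomial. It is shown that the best such measurement removes as much squared error as $\Theta(d^{2/3})$ direct samples, and that no window length allows more. Up to any fixed relative error in the distortion reduction, the effect on both of their problems is therefore to divide the sensing costs by $\Theta(d^{2/3})$. For windows of length $N\ge C\ln(2d)$, the least error per sample is $\rho=\min(1,N^{3/2}/d)$, up to a factor polylogarithmic in $1/\rho$. If a window of length $N$ may be measured repeatedly, each measurement is worth at most $O(d\ln(2N))$ samples.

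**Index Terms.** Sensing energy, nonlinear analog processing, rate-distortion theory, Gaussian surface area.

## I. Introduction

A sensor that pays for every measurement may have to leave most of its input unobserved. In the model of Liu, Simeone and Erkip [1], a unit-variance Gaussian source is measured on a fraction $\theta$ of its samples and described at rate $R$. The resulting distortion is

$$1-\theta+\theta\,2^{-2R/\theta}.$$

No amount of rate removes the floor $1-\theta$. Linear mixing before the measurement does not remove it either, since the source is rotation invariant. An arbitrary nonlinear map removes it entirely, because one real number can hold the digits of many samples. The possible improvement over [1] thus depends on how much nonlinearity the sensor interface has. We measure this by polynomial degree.

### A. Contributions

We keep the cost model of [1], in which a measurement has a fixed price and unlimited resolution. Each measurement may be any polynomial of degree at most $d$ of its own window of samples. Evaluating the polynomial is not charged, and digital processing is unrestricted.

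We first construct a polynomial of degree $O(N^{3/2})$ whose single value determines $N$ Gaussian samples to any fixed mean squared accuracy. We then prove a matching converse that is independent of the dimension: one measurement reduces the total squared error by at most $O(d^{2/3})$ times the source variance. A second converse shows that, for $N\ge C\ln(2d)$, the error per sample is at least a constant times $\min(1,N^{3/2}/d)$. The construction attains this bound up to a polylogarithmic factor.

These results determine the order of the energy saving in both problems of [1], with no ordering assumption on variances, costs or channels. For windows that are measured more than once, we prove a weaker converse, which is not known to be tight.

### B. Related Work

Sampling under a rate constraint has been studied for correlated sources in [2], [3]. Kipnis, Eldar and Goldsmith [4] obtained the exact limit for stationary Gaussian sources over all bounded linear samplers. Their converse does not cover nonlinear ones.

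Nonlinear dimension-reducing maps go back to Shannon [5]. Krieg, Novak and Ullrich [6, Remark 5] observed that one random continuous measurement, constant on separated cells, locates a vector with high probability. Our construction is a polynomial realization of this idea with controlled degree.

The closest work on polynomial interfaces is by Temprana Alonso, Shirani, Bernardo and Eldar [7]. They show that polynomials of unrestricted degree with analog memory attain the indirect distortion-rate function. Their bounded-degree result concerns scalar inputs and one-bit converters. We know of no earlier determination of the degree needed as a function of the window length.

Our converses use Kane's method [8] of restricting a polynomial to a random circle, and Lemma 1 in codimension one is his surface area bound. Lemma 3 is a logarithmic derivative estimate of the classical type in [9]. The construction uses random balls, as in the low-boundary partitions of [10], and the approximation of the sign function from [11].

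Section II gives the model. Section III treats one measurement, and Section IV applies the results to parallel sources. Section V concludes the paper, and the longer proofs are in the appendices.

## II. Problem Formulation

There are $Q$ independent sources, and source $i$ has $n$ i.i.d. $\mathcal N(0,\sigma_i^2)$ samples. A *degree-$d$ interface*, $d\ge1$, selects disjoint windows of samples from its source. It applies a real polynomial of total degree at most $d$ to each window and measures the result exactly, at cost $\epsilon_{S,i}$. The windows may have any lengths. Both windows and polynomials are chosen in advance.

Performance is expressed by the *gain* $\sum_i\sigma_i^2-D$, where $D$ is the sum of the per-sample mean squared errors. Direct sampling of a unit-variance source has gain

$$g(\theta,R)=\theta\,(1-2^{-2R/\theta}),\qquad g(0,R)=0 .$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

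### A. Separate Sensing/Communication

The measurements cost at most $nE$ in total, and they are jointly encoded into $nR$ bits. Let $G_d$ be the supremum of the gain over all $n$, degree-$d$ interfaces and codes. The benchmark is

$$G^\circ(K)=\max\sum_{i=1}^Q\sigma_i^2\,g(\theta_i,R_i),\tag{1}$$

subject to $0\le\theta_i\le1$, $R_i\ge0$, $\sum_i\theta_i\epsilon_{S,i}/K\le E$ and $\sum_iR_i\le R$. This is the first problem of [1] with every sensing cost divided by $K$.

### B. Joint Sensing/Communication

The measurements of source $i$ are encoded for their own complex Gaussian channel, which has $n\tau$ uses, noise variance $\nu_i$ and input power $P_i$. Sensing and transmission share an energy budget $nB$. We define $G_d$ as before. The benchmark is (1) with $R_i=\tau\log_2(1+P_i/\nu_i)$, subject to $0\le\theta_i\le1$, $P_i\ge0$ and $\sum_i(\theta_i\epsilon_{S,i}/K+\tau P_i)\le B$.

## III. One Polynomial Measurement

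Let $X$ be standard Gaussian in $\mathbb R^N$. For a map $q$ on $\mathbb R^N$, define

$$V(q)=\mathbb E\,\big|\mathbb E[X\mid q(X)]\big|^2 .$$

The least mean squared error in estimating $X$ from $q(X)$ is $N-V(q)$, and a direct sample has $V=1$. Let $\delta_d(N)$ be the infimum of $1-V(q)/N$ over real polynomials $q$ of degree at most $d$. Write $\rho=\min(1,N^{3/2}/d)$.

### A. Achievability

**Proposition 1.** For integers $h\ge1$ and $N\ge3h$, there is a polynomial $q$ on $\mathbb R^N$ with

$$\deg q\le CN^{3/2}h^{7/2}e^h,\qquad N-V(q)\le Ce^{-h}N .\tag{2}$$

Consequently, $\delta_d(N)\le C\rho\ln^{7/2}(e/\rho)$ whenever $N\ge3\ln d$.

*Proof:* The polynomial writes the labels of $h$ successively finer vector quantizers into the digits of one number. See Appendix A. ∎

### B. Converse Bounds

**Proposition 2.** For every $N$ and every real polynomial $q$ on $\mathbb R^N$ of degree at most $d$,

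$$V(q)\le Cd^{2/3}.$$

*Proof:* A large $V(q)$ forces $q$ to be nearly constant on many small cells, and the degree limits their number. See Appendix B. ∎

Together with Proposition 1 for a fixed large $h$, this shows that the supremum of $V(q)$ over all dimensions is $\Theta(d^{2/3})$.

The exponent has the following informal explanation. To carry $k$ nats, $q$ should be flat to accuracy $e^{-k}$ on each of $e^k$ cells. A random circle crosses at least about $\sqrt k$ cell boundaries. Each passage between two such plateaus uses degree about $k$, so $d$ must be at least about $k^{3/2}$.

Proposition 2 gives no information when $d\gg N^{3/2}$. The next result covers this regime.

**Proposition 3.** There are absolute constants $c,C>0$ such that $\delta_d(N)\ge c\rho$ whenever $N\ge C\ln(2d)$.

*Proof:* The passages between plateaus have probability at least $c\rho$, and the estimator fails on most of them. See Appendix C. ∎

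**Remark 1.** The construction in Appendix A needs only $O(h^2N)$ bits of measurement resolution. Conversely, the rate-distortion bound gives $V\le2b\ln2$ for any $b$-bit measurement. The saving therefore requires a resolution that grows with $d$. It is a property of the cost model of [1], and it need not persist for converters whose energy grows with resolution.

## IV. Sensing and Communication of Parallel Sources

### A. Disjoint Windows

**Proposition 4.** For every $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, such that in both problems of Section II,

$$(1-\eta)\,G^\circ\big(c_\eta d^{2/3}\big)\;\le\;G_d\;\le\;\frac{G^\circ\big(Cd^{2/3}/\eta\big)}{1-\eta}.\tag{3}$$

*Proof:* For the lower bound, fix $h$ with $Ce^{-h}\le\eta$ in (2). For large $d$, Proposition 1 gives a window length $N\ge c_\eta d^{2/3}$ and a polynomial of degree at most $d$ with $V(q)\ge(1-\eta)N$. For the remaining $d$, the same holds with $N=1$ and $q(x)=x$, after decreasing $c_\eta$.

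Take a feasible point for $G^\circ(N)$, and place a fraction $\theta_i$ of source $i$ in windows of length $N$. This meets the energy constraint. The conditional means of the windows are i.i.d. vectors with second moment $\sigma_i^2V(q)$. A white Gaussian source is the hardest to compress for a given second moment [12]. Hence $R_i/\theta_i$ bits per coordinate asymptotically reproduce these vectors with error at most $\sigma_i^2V(q)2^{-2R_i/\theta_i}$ per window. By orthogonality, source $i$ has gain at least $(1-\eta)\sigma_i^2g(\theta_i,R_i)$. In the joint problem, the bits are sent with a capacity-achieving channel code. Finally, $G^\circ$ is nondecreasing in $K$.

For the upper bound, suppose that interface $i$ makes $n\vartheta_i$ measurements. In the separate problem, let $nR_i$ be the mutual information between source $i$ and the message, so that $\sum_iR_i\le R$ by independence. In the joint problem, let $R_i=\tau\log_2(1+P_i/\nu_i)$. The windows are independent, so Proposition 2 and the rate-distortion converse bound the gain of source $i$ by $\sigma_i^2u_i$, where

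$$u_i=\min\big(Cd^{2/3}\vartheta_i,\;1-2^{-2R_i}\big).$$

The fractions $\theta_i=\min(1,Cd^{2/3}\vartheta_i/\eta)$ are feasible for $K=Cd^{2/3}/\eta$. If $\theta_i\in\{0,1\}$, then $g(\theta_i,R_i)\ge u_i$. Otherwise $u_i\le\eta\theta_i$ and $u_i\le2R_i\ln2$, so

$$g(\theta_i,R_i)\ge\theta_i\big(1-e^{-u_i/\theta_i}\big)\ge(1-\eta)u_i .$$

Summing over $i$ completes the proof. ∎

Thus the allocations of [1] can be reused, with windows in place of samples. Propositions 1 and 3 also identify what replaces the floor $1-\theta$.

**Corollary 1.** Consider one unit-variance source, a degree-$d$ interface, rate $R$, and at most $\theta$ measurements per sample, where $0<\theta\le c/\ln(2d)$. With $\bar\rho=\min(1,\theta^{-3/2}/d)$, the least distortion satisfies

$$\max\big(2^{-2R},\,c\bar\rho\big)\le D\le2^{-2R}+C\bar\rho\ln^{7/2}(e/\bar\rho).$$

*Proof:* For the upper bound, use Proposition 1 with $N=\lceil1/\theta\rceil$ and compress the conditional means as above. For the lower bound, windows shorter than $1/(2\theta)$ cover at most half of the samples. The other samples are unobserved or lie in windows to which Proposition 3 applies. The term $2^{-2R}$ is the rate-distortion bound. ∎

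For example, at $\theta=d^{-1/2}$ and large $d$, the floor is $d^{-1/4}$ up to logarithmic factors. Under direct sampling it tends to one.

### B. Repeatedly Measured Windows

**Proposition 5.** If $q:\mathbb R^N\to\mathbb R^m$ has polynomial components of degree at most $d$, then $V(q)\le Cmd\ln(2N)$.

*Proof:* The argument compares the real level sets of $q$ with their complexifications. See Appendix D. ∎

Suppose that the windows have length at most $N$ but may be measured any number of times. The upper bound in (3) then holds, by the same proof, with $d\ln(2N)$ in place of $d^{2/3}$.

## V. Conclusions

With a fixed cost per measurement, degree-$d$ interfaces on disjoint windows reduce the sensing costs in [1] by a factor of order $d^{2/3}$, in the sense of (3), and by no more. Three questions remain open. The first is whether the logarithmic factor between Propositions 1 and 3 is needed. The second is the error for windows shorter than $\ln d$. The third is whether repeated measurements of a window can improve on the exponent $2/3$.

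## Appendix A: Proof of Proposition 1

### A. Overview of the Proof

At each of $h$ scales we place random labeled balls and add the labels of those that contain $x$. Polynomials replace the indicators of the balls. Failures near ball boundaries are more likely at fine scales, but they leave the coarser digits intact.

We use the following fact [11]. For $u\in(0,1]$ and $b\ge1$, there is a polynomial $S$ of degree at most $Cb/u$ with

$$|S|\le1\ \text{ on }[-1,1],\qquad|S(v)-\operatorname{sgn}v|\le e^{-b}\ \text{ for }u\le|v|\le1 .\tag{4}$$

Indeed, Jackson's theorem gives a polynomial $p$ of degree $O(1/u)$ that maps $[-1,1]$ into $[0,1]$, is at most $3/8$ on $[-1,-u]$, and is at least $5/8$ on $[u,1]$. Take $S(v)=2\Pr[\mathrm{Bin}(\ell,p(v))>\ell/2]-1$ with $\ell=O(b)$, and apply Hoeffding's inequality.

### B. The Polynomial

Put $r_j=2^{1-j}\sqrt N$ for $0\le j\le h$. For $1\le j\le h$, let $\mathcal C_j$ be a Poisson process of *centers* on the ball of radius $4\sqrt N$ about the origin. Its intensity is $2h$ divided by the volume of a ball of radius $r_j$. Give each center $y$ an independent label $w_y$, uniform on $\{1,\dots,W\}$. The parameters are

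$$W=\lceil e^{50hN}\rceil,\quad H=200hW,\quad b=\ln\big(e^{3hN}WH^h\big),\quad u=\frac{e^{-h}}{16h^{3/2}\sqrt N}.$$

For $y\in\mathcal C_j$, set $K_j=5\cdot4^jN$ and

$$\xi_y=\frac N2\Big(\frac{|x-y|^2}{r_j^2}-1\Big),\qquad v=\sqrt{\frac{\xi_y+2h}{K_j}},\qquad v_j=\sqrt{\frac{2h}{K_j}},$$

$$P_y(x)=\frac12\Big[S\Big(\frac{v_j-v}2\Big)+S\Big(\frac{v_j+v}2\Big)\Big].$$

The last expression is even in $v$, so it is a polynomial in $x$ of degree at most $\deg S$. Define

$$q_j=\sum_{y\in\mathcal C_j}w_yP_y,\qquad q=\sum_{j=1}^hH^{-j}q_j .$$

Since $b=O(h^2N)$, the degree bound in (2) holds.

Suppose that $|x|\le2\sqrt N$ and $\xi_y\ge-2h$. Then $|x-y|\le6\sqrt N$, so $v\in[0,1]$ and $|P_y(x)|\le1$. Put $u_j=2^je^{-h}/h\le1$. If also $|\xi_y|\ge u_j$, then

$$v+v_j\ge|v-v_j|\ge\frac{u_j}{2\sqrt{3hK_j}}\ge2u,$$

and (4) gives

$$\big|P_y(x)-\mathbf 1\{\xi_y\le0\}\big|\le e^{-b}.\tag{5}$$

### C. Decoding and Distortion

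Fix $x$ with $|x|\le2\sqrt N$. Let $A_j=\{y\in\mathcal C_j:\xi_y\le0\}$, and let $n_j$ be the sum of its labels. For $-N/2\le t\le1$, the expected number of centers of $\mathcal C_j$ with $\xi_y\le t$ is $2h(1+2t/N)^{N/2}$. This is at most $2he^t$, and its derivative is at most $2eh$.

Call the design *good for $x$* if the following hold at every level $j$.

1. No center has $\xi_y<-2h$, the set $A_j$ is nonempty, and at most $12h$ centers have $\xi_y\le1$.
2. There are at most $e^{3hN}$ centers, and at most $e^{3N}$ of them lie within $5r_j$ of $x$.
3. Among the sets of at most $12h$ centers within $5r_j$ of $x$, none other than $A_j$ has label sum $n_j$.

At one level, the three parts of condition 1 fail with probabilities at most $2he^{-2h}$, $e^{-2h}$ and $e^{2eh(e-1)-12h}\le e^{-2h}$. The counts in condition 2 have means at most $2h4^{hN}$ and $2h5^N$. By Markov's inequality, each exceeds its limit with probability at most $2he^{-2h}$. Given condition 2, there are at most $e^{48hN}$ competing sets in condition 3, and each has sum $n_j$ with probability at most $1/W$. The design is therefore good except with probability $Ch^2e^{-2h}\le Ce^{-h}$.

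Call level $j$ *clean* if none of its centers has $|\xi_y|<u_j$. This fails with probability at most $4e\,2^je^{-h}$. For a good design, (5) gives $|q_j(x)|\le13hW$ at every level, and $|q_j(x)-n_j|\le H^{-h}$ at every clean level.

The decoder starts from $y_0=0$. At step $j$, it rounds

$$H^j\Big(q(x)-\sum_{i<j}H^{-i}\hat n_i\Big)$$

to the nearest integer $\hat n_j$. It then looks for a nonempty set of at most $12h$ centers of $\mathcal C_j$, all within $3r_j$ of $y_{j-1}$, with label sum $\hat n_j$. If there is one, it takes a member as $y_j$. Otherwise it puts $y_j=y_{j-1}$. The output is $y_h$. In all cases, $|y_h|\le4\sqrt N$ and $|y_h-y_j|\le3r_j$.

Suppose that the design is good and levels $1,\dots,j$ are clean. We claim that $\hat n_j=n_j$ and $|x-y_j|\le r_j$. By induction, the number being rounded differs from $n_j$ by at most

$$\sum_{i\le j}H^{j-i-h}+13hW\sum_{i>j}H^{j-i}\le\frac2H+\frac{26hW}H<\frac14 .$$

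Since $|x-y_{j-1}|\le2r_j$, the search region contains $A_j$ and lies within $5r_j$ of $x$. Condition 3 now proves the claim. In particular, $|x-y_h|\le4r_j$, which also holds for $j=0$.

Splitting according to the first level that is not clean, the average over designs satisfies

$$\mathbb E|x-y_h|^2\le Ce^{-h}N+16r_h^2+\sum_{j=1}^h16r_{j-1}^2\cdot4e\,2^je^{-h}\le Ce^{-h}N .$$

The event $|X|>2\sqrt N$ has probability at most $e^{-0.8N}$. By the Cauchy–Schwarz inequality, it contributes at most $CNe^{-0.4N}\le CNe^{-h}$ to the error. Hence some fixed design satisfies (2).

The decoding argument still works if $q$ is clipped to $[-1,1]$ and rounded to accuracy $H^{-h}/4$. This gives the resolution stated in Remark 1.

For the last assertion, let $C_1\ge1$ be the constant in the degree bound. The assertion is trivial if $\rho>1/(eC_1)$. Otherwise, take the largest $h$ with $C_1h^{7/2}e^h\le1/\rho$. Then $h\le\ln(1/\rho)\le\ln d\le N/3$, and maximality gives $e^{-h}\le eC_1\rho\ln^{7/2}(e/\rho)$. ∎

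## Appendix B: Proof of Proposition 2

### A. Overview of the Proof

We may assume that $q$ is nonconstant. Then $\nabla q\ne0$ almost everywhere, and $Y=q(X)$ has a density $p$. We bound $V(q)$ in terms of how small $p(Y)|\nabla q(X)|$ is. We then control this quantity with a partition that is stable under small rotations of $X$.

Let $\gamma$ and $\varphi$ be the standard Gaussian measure and density. For an independent copy $Z$ of $X$, put

$$X_s=X\cos s+Z\sin s,\qquad f(s)=q(X_s),\qquad U(s)=|\nabla q(X_s)|^2 .$$

The process $X_s$ is stationary and reversible. The functions $f$ and $U$ are trigonometric polynomials of degrees at most $d$ and $2d$. The ratio $f'(0)/|\nabla q(X)|$ is standard normal.

Gaussian hypercontractivity [13] gives $\Pr[X\in A,X_\omega\in A]\le\gamma(A)^{2/(1+\cos\omega)}$ for $0\le\omega\le\pi/2$. The exponent is $1+\tan^2(\omega/2)\ge1+\omega^2/4$, and $1-e^{-1/4}>1/5$. Thus, for $k\ge1$ and $\omega=k^{-1/2}$,

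$$\gamma(A)\le e^{-k}\quad\Longrightarrow\quad\Pr[X\in A,\;X_\omega\notin A]\ge\gamma(A)/5 .\tag{6}$$

### B. Three Lemmas

For a map $q:\mathbb R^n\to\mathbb R^m$ with $m\le n$, write $J_q=\det(Dq\,Dq^T)^{1/2}$. Integrals over level sets are with respect to surface measure.

**Lemma 1.** If $q$ has degree at most $d$ and $t$ is a regular value, then for all $x_0\in\mathbb R^n$ and $\sigma>0$,

$$\int_{q=t}(2\pi\sigma^2)^{-(n-m)/2}e^{-|x-x_0|^2/(2\sigma^2)}\le d^m .$$

*Proof:* By an affine change of variables, take $x_0=0$ and $\sigma=1$. Let $\Gamma$ be an $n\times(m+1)$ standard Gaussian matrix, and consider the map $v\mapsto q(\Gamma v)$ on the unit sphere $\mathbb S^m$. By Bézout's theorem, each value has at most $2d^m$ nondegenerate preimages.

For fixed $v$, the vector $\Gamma v$ is standard Gaussian. Given this vector, the Jacobian has the law of $J_q(\Gamma v)|\det\Gamma'|$, where $\Gamma'$ is an $m\times m$ standard Gaussian matrix. Since $\operatorname{vol}(\mathbb S^m)\,\mathbb E|\det\Gamma'|=2(2\pi)^{m/2}$, the area formula gives

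$$(2\pi)^{m/2}\,\mathbb E\big[\mathbf 1_I(q(X))J_q(X)\big]\le d^m\operatorname{vol}(I)$$

for every Borel set $I$. The coarea formula yields the claim for almost every $t$. By the implicit function theorem, the integral is lower semicontinuous at regular values, so the claim holds at all of them. ∎

**Lemma 2.** If $q$ has degree at most $d$, and $a\ge0$ satisfies $\int_{\mathbb R^m}a\le1$, then

$$V(q)\le2m\ln d+2\,\mathbb E\ln^+\frac1{a(q(X))J_q(X)} .$$

*Proof:* Let $Y=q(X)$ and $\mu(t)=\mathbb E[X\mid Y=t]$. The coarea formula, Sard's theorem and Lemma 1 give

$$\mathbb E\Big[a(Y)J_q(X)\,e^{\langle X,\mu(Y)\rangle-|\mu(Y)|^2/2}\Big]=\int a(t)\int_{q=t}\varphi(x-\mu(t))\,dt\le d^m .$$

The exponent has mean $V(q)/2$. Replace $aJ_q$ by $\min(1,aJ_q)$ and apply Jensen's inequality. ∎

**Lemma 3.** Let $T$ be a stationary random real trigonometric polynomial of degree at most $L$, with $T(0)\ne0$ almost surely. Let $\Lambda_T$ be the least $\lambda\ge0$ such that $|T(z)|\le|T(0)|e^{\lambda|z|}$ for all $z\in\mathbb C$. Then $\mathbb E\Lambda_T^{3/4}\le CL^{3/4}$.

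*Proof:* A constant realization has $\Lambda_T=0$. Write a realization of exact degree $L'\ge1$ as

$$T(z)=\alpha\prod_{l=1}^{2L'}\sin\frac{z-z_l}2 .$$

Form $\tilde T$ by replacing each $z_l$ with $\tilde z_l=\operatorname{Re}z_l-i|\operatorname{Im}z_l|$. Since $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$, we have $|\tilde T|=|T|$ on $\mathbb R$, and $|T(x+iy)|\le|\tilde T(x+ir)|$ whenever $|y|\le r$.

On the upper half-plane, let

$$\psi(z)=\frac{i\tilde T'(z)}{\tilde T(z)}=\frac12\sum_l\frac{1+e^{i(z-\tilde z_l)}}{1-e^{i(z-\tilde z_l)}} .$$

Thus $\psi(z)=\Psi(e^{iz})$, where $\Psi$ is analytic on the unit disc, $\operatorname{Re}\Psi>0$ and $\Psi(0)=L'$. Because $|\Psi|^{3/4}\le\operatorname{Re}(\Psi^{3/4})/\cos(3\pi/8)$, the mean of $|\Psi|^{3/4}$ on every centered circle is at most $CL^{3/4}$.

The Hardy–Littlewood theorem [14, Theorem 1.9] bounds the $L^p$ norm of the radial maximal function of an analytic function by a constant times its $H^p$ norm, for each $p>0$. Hence $\psi^*(s)=\sup_{y>0}|\psi(s+iy)|$ satisfies

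$$\int_0^{2\pi}\psi^*(s)^{3/4}ds\le CL^{3/4}.$$

The Schwarz–Pick lemma gives $|\psi'(z)|\le|\psi(z)|/\operatorname{Im}z$. Therefore $|\psi(x+ir)|\le e\,\psi^*(s)$ when $|x-s|\le r$. For $r=|z|$, integrate $\tilde T'/\tilde T$ from $s$ to $s+ir$, and then to $s+\operatorname{Re}z+ir$. This gives

$$\ln|T(s+z)/T(s)|\le(1+e)\,|z|\,\psi^*(s)$$

whenever $T(s)\ne0$. Averaging over $s$ and using stationarity proves the lemma. ∎

### C. A Stable Partition

Fix $k\ge1$ and $\omega=k^{-1/2}$. Let $\alpha,\beta$ be independent and uniform on $[0,1)$. Assign to almost every $x$ the label $(j,l)$ defined by

$$j=\big\lfloor k^{-1}\ln|\nabla q(x)|+\alpha\big\rfloor,\qquad\ell_j=e^{k(j+3-\alpha)},\qquad l=\big\lfloor q(x)/\ell_j+\beta\big\rfloor .$$

On the cell with this label, $q$ lies in an interval of length $\ell_j$, and

$$e^{2k}|\nabla q|\le\ell_j\le e^{3k}|\nabla q| .$$

Put $\Delta=\frac12\ln(U(\omega)/U(0))$. Averaged over $\alpha$ and $\beta$, the probability that $X$ and $X_\omega$ have different labels is at most

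$$\mathbb E\min\Big(1,\frac{|\Delta|}k\Big)+\mathbb E\min\Big(1,\frac{|f(\omega)-f(0)|}{e^{2k}|\nabla q(X)|}\Big).$$

The variable $\Delta$ is symmetric and is at most $\omega\Lambda_U$. So the first term is at most $2\,\mathbb E(\omega\Lambda_U/k)^{3/4}$. If $\omega\Lambda_{f'}\le k$, then $|f(\omega)-f(0)|\le e^k|f'(0)|$. So the second term is at most $\Pr[\omega\Lambda_{f'}>k]+e^{-k}$. By Lemma 3, we can fix $\alpha,\beta$ for which the label changes with probability at most

$$\pi_k=C\big(dk^{-3/2}\big)^{3/4}+e^{-k}.$$

By (6), the cells of measure at most $e^{-k}$ have total measure at most $5\pi_k$. There are at most $e^k$ other cells. On any one of them, $p(Y)|\nabla q(X)|\le e^{-5k}$ implies $p(Y)\le e^{-2k}/\ell_j$, with $Y$ in a fixed interval of length $\ell_j$. This event has probability at most $e^{-2k}$. Therefore

$$\Pr\big[p(Y)|\nabla q(X)|\le e^{-5k}\big]\le5\pi_k+e^{-k}.$$

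Integrating over $k$, with the trivial bound for $k<d^{2/3}$, gives

$$\mathbb E\ln^+\frac1{p(Y)|\nabla q(X)|}\le5d^{2/3}+C\int_{d^{2/3}}^\infty\big(d^{3/4}k^{-9/8}+e^{-k}\big)\,dk\le Cd^{2/3}.$$

Lemma 2 with $m=1$ and $a=p$ completes the proof. ∎

## Appendix C: Proof of Proposition 3

### A. Overview of the Proof

We use the notation of Appendix B, with $q$ nonconstant. Replace $d$ by $\max(d,\lceil N^{3/2}\rceil)$, which changes $\rho$ by at most a factor of two. If the constant in the hypothesis is large enough, we may then assume

$$N\ge N_0,\qquad N^{3/2}\le d\le e^{N/2},$$

where $N_0$ is a large absolute constant. Put $\kappa=e^{-12}$ and

$$\mathcal B=\big\{x:|x-\mu(q(x))|>\kappa\sqrt N\big\}.$$

Since $N-V(q)\ge\kappa^2N\gamma(\mathcal B)$, it suffices to prove $\gamma(\mathcal B)\ge cN^{3/2}/d$. We show that, with constant probability, an arc of $X_s$ of duration $O(N^{-1/2})$ spends time at least $cN/d$ in $\mathcal B$.

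### B. A Typical Arc

Scale $q$ so that $1$ is a median of $|\nabla q(X)|$. Let $\omega=N^{-1/2}$ and $\lambda=Ad$, where the absolute constant $A\ge1$ is chosen below. Let the points $t_i$ divide $\mathbb R$ into $\lceil e^N\rceil$ intervals of equal probability under $Y$. Define

$$w(t)=\sum_i\frac{\mathbf 1\{|t-t_i|\le e^{2\lambda}\}}{e^{-2\lambda}+|t-t_i|},\qquad\mathcal G(x)=\big\{t:|\mu(t)-x|\le2\kappa\sqrt N\big\}.$$

We have $\int w\le10\lambda e^N$. By its volume, every ball of radius $2\kappa\sqrt N$ has Gaussian measure at most $(2\kappa\sqrt e)^N\le e^{-10N}$. Hence

$$\mathbb E\int_{\mathcal G(X)}w\le10\lambda e^{-9N}.\tag{7}$$

Consider the following events.

1. $f(s_1)=t_i$ for some $i$ and some $s_1\in[0,\omega]$.
2. $\Lambda_{f'}\le\lambda$ and $e^{-\lambda}\le|f'(0)|\le e^\lambda$.
3. $|X_s-X|\le\kappa\sqrt N$ for all $|s|\le4\omega$.
4. $\int_{\mathcal G(X)}w\le e^{-7N}$.

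Applying (6) to the preimages of the intervals shows that event 1 has probability at least $1/5$.

For event 2, the variables $U(0)$ and $U(\pi/2)$ are independent with median $1$, and $\frac12\ln(U(\pi/2)/U(0))\le\Lambda_U$. It follows that

$$\Pr\big[\,\big|\ln|\nabla q(X)|\big|>\lambda/2\,\big]\le4\Pr[\Lambda_U>\lambda/2].$$

By Lemma 3 and the normality of $f'(0)/|\nabla q(X)|$, we can fix $A$ so that event 2 fails with probability at most $1/20$.

The displacement in event 3 is at most $4\omega(|X|+|Z|)$, whose mean is at most $8$. By Markov's inequality and (7), the probability that event 3 or event 4 fails is at most $1/20$ for large $N_0$. All four events therefore hold with probability at least $1/10$. Fix such an outcome.

### C. Duration of a Passage

Define the entire function

$$F(z)=f'(z)\,e^{-\lambda(z-s_1)^2/\omega},$$

and let $F_*=|F(s_*)|$ be the maximum of $|F|$ on $\mathbb R$. Then $F_*\ge e^{-\lambda\omega}|f'(0)|\ge e^{-2\lambda}$. For $|y|\le\omega$ and $v=|x-s_1|/\omega$, event 2 gives

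$$|F(x+iy)|\le F_*\exp\big(\lambda\omega(2+v-v^2)+2\lambda|y|\big).$$

Taking $x=s_*$ and $y=0$ shows that $|s_*-s_1|\le2\omega$. The same inequality bounds $|F|$ by $F_*e^{5\lambda\omega}$ on the strip $|y|\le\omega$. The three-lines theorem then gives $|F(x+iy)|\le F_*e^{5\lambda|y|}$ there.

Let $r=N/(500\lambda)$ and $I=[s_*-r,s_*+r]$. Since $100r\le\omega$, we have $|F|\le e^NF_*$ on the disc of radius $100r$ about $s_*$. By Cauchy's estimates, the degree-$N$ Taylor polynomial of $F$ at $s_*$ approximates $F$ on $I$ within $(e/100)^NF_*$.

The Remez inequality [15] implies that a real polynomial of degree $N$, bounded in absolute value by $M$ on at least half of an interval, is bounded by $8^NM$ on all of it. If $|F|\le e^{-3N}F_*$ on half of $I$, we would obtain

$$F_*\le8^N\big(e^{-3N}+(e/100)^N\big)F_*<F_* .$$

Hence the set $\mathcal S=\{s\in I:|F(s)|>e^{-3N}F_*\}$ has length at least $r$.

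Let $s\in\mathcal S$, so that $|s|\le4\omega\le1$ and $|s-s_1|\le1$. Put $M_s=F_*e^{\lambda(s-s_1)^2/\omega}\ge e^{-2\lambda}$. Then $|f'(s)|\ge e^{-3N}M_s$, while $|f'|\le M_s$ between $s_1$ and $s$. Thus $|f(s)-t_i|\le M_s$. Event 2 also gives $|f(s)-t_i|\le e^{2\lambda}$. The $i$th term of $w$ therefore yields

$$w(f(s))\,|f'(s)|\ge\tfrac12e^{-3N}.\tag{8}$$

If $s\in\mathcal S$ and $X_s\notin\mathcal B$, then $f(s)\in\mathcal G(X)$ by event 3. The function $f$ takes each value at most $2d$ times on $I$. By (8) and event 4, the set of such $s$ has length at most

$$2e^{3N}\cdot2d\int_{\mathcal G(X)}w\le4de^{-4N}\le r/2,$$

where the last step uses $d\le e^{N/2}$ and $N\ge N_0$.

So, with probability at least $1/10$, the arc $|s|\le4\omega$ spends time at least $r/2$ in $\mathcal B$. Stationarity gives $8\omega\gamma(\mathcal B)\ge r/20$, that is, $\gamma(\mathcal B)\ge cN^{3/2}/d$. ∎

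## Appendix D: Proof of Proposition 5

We may assume $L:=md\le N$, since $V(q)\le N$. Replace $q(x)$ by $q_\varepsilon(x,x')=q(x)+\varepsilon x'$, with $m$ additional Gaussian coordinates $x'$. The quantity $V(q)$ is the supremum of $\mathbb E[2\langle X,\mu(q(X))\rangle-|\mu(q(X))|^2]$ over bounded continuous $\mu$. Hence $V(q)\le\liminf_{\varepsilon\to0}V(q_\varepsilon)$.

It therefore suffices to treat a map $q$ in $n=N+m\le2N$ variables whose complex derivative $M(z)$ has rank $m$ on all of $\mathbb C^n$. Let $J=\det(MM^*)^{1/2}$, and scale $q$ so that $\mathbb EJ(X)^2=1$.

We need two estimates on $J$. The Carbery–Wright inequality [16] states that a polynomial $P$ of degree at most $k$ with $\mathbb E|P(X)|=1$ satisfies $\Pr[|P(X)|\le t]\le Ckt^{1/k}$. Applied to $J^2$ and integrated, it gives

$$\mathbb E\ln^+\big(1/J(X)\big)\le CL\ln n .\tag{9}$$

Next, $J$ is the norm of the vector of $m\times m$ minors of $M$. Expand this vector in the orthonormal Hermite polynomials of degree at most $L$. There are at most $(n+1)^L$ of them, and the three-term recurrence bounds each by $(1+|z|)^L$. Thus $J(z)\le(n+1)^{L/2}(1+|z|)^L$. Since $L\le n$, considering $|z|\le n^2$ and $|z|>n^2$ separately gives

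$$J(z)\,e^{-|z|^2/n^3}\le n^{CL}.\tag{10}$$

For $t\in\mathbb R^m$, let $\mathcal Z_t=\{z\in\mathbb C^n:q(z)=t\}$ and

$$a_0(t)=\int_{\mathcal Z_t}(\pi n^2)^{-(n-m)}e^{-(1+1/n)|z|^2/n^2}.$$

Lelong's theorem [17] states that, in any ball centered on a complex analytic set of pure dimension, the set has at least the volume of a complex linear space of that dimension through the center. Apply it at a real point $x\in\mathcal Z_{q(x)}$, using $|z|^2\le(1+1/n)|z-x|^2+(1+n)|x|^2$. This gives

$$a_0(q(x))\ge(1+1/n)^{-2(n-m)}e^{-4|x|^2/n}\ge e^{-2-4|x|^2/n}.\tag{11}$$

The sets $\mathcal Z_t$ are the level sets of $\operatorname{Re}q$ on the real manifold $\Sigma=\{\operatorname{Im}q=0\}\subset\mathbb R^{2n}$. The real Jacobians of $q$ and $\operatorname{Im}q$ are $J^2$ and $\det(\operatorname{Re}MM^*)^{1/2}$. The latter is at least $J$, by concavity of $\ln\det$. The Jacobian of $\operatorname{Re}q$ along $\Sigma$ is their ratio, so it is at most $J$.

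The coarea formula, (10), and Lemma 1 applied to $\operatorname{Im}q$ with $\sigma^2=n^2/2$ now give

$$\int_{\mathbb R^m}a_0\le n^{CL}\int_\Sigma(\pi n^2)^{-(n-m)}e^{-|z|^2/n^2}\le n^{CL}(\pi n^2)^{m/2}d^m\le n^{C'L}$$

for an absolute constant $C'$. Apply Lemma 2 with $a=n^{-C'L}a_0$. By (9) and (11), $V(q)\le CL\ln n\le Cmd\ln(2N)$. ∎

## References

[1] X. Liu, O. Simeone and E. Erkip, "Energy-efficient sensing and communication of parallel Gaussian sources," arXiv:1202.4098.

[2] X. Liu, O. Simeone and E. Erkip, "Lossy computing of correlated sources with fractional sampling," arXiv:1206.1389.

[3] V. P. Boda and P. Narayan, "Sampling rate distortion," arXiv:1607.04143.

[4] A. Kipnis, Y. C. Eldar and A. J. Goldsmith, "Fundamental distortion limits of analog-to-digital compression," arXiv:1601.06421.

[5] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

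[6] D. Krieg, E. Novak and M. Ullrich, "How many continuous measurements are needed to learn a vector?" arXiv:2412.06468.

[7] M. Temprana Alonso, F. Shirani, N. I. Bernardo and Y. C. Eldar, "Non-linear analog processing gains in task-based quantization," arXiv:2402.01525.

[8] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomials," arXiv:0912.2709.

[9] A. J. Macintyre and W. H. J. Fuchs, "Inequalities for the logarithmic derivatives of a polynomial," *J. London Math. Soc.*, vol. 15, 1940.

[10] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," in *Proc. IEEE FOCS*, 1998.

[11] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio and E. Viola, "Bounded independence fools halfspaces," *SIAM J. Comput.*, vol. 39, 2010.

[12] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

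[13] R. O'Donnell, *Analysis of Boolean Functions*, Ch. 11. Cambridge University Press, 2014.

[14] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Sec. 5.1. Springer, 1995.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[17] E. M. Chirka, *Complex Analytic Sets*, §15. Kluwer, 1989.
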